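# Directed Cycles through Prescribed Vertices: Nearly Tight Integrality Gap, Hardness, and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a directed graph on $n$ vertices and let $S$ be a set of its vertices. An $S$-cycle is a directed cycle that meets $S$. Problem $s$-EDC asks for a largest family of edge-disjoint $S$-cycles, and $s$-VDC for a largest family of $S$-cycles that are disjoint outside $S$. The best known approximation ratios are $O(n^{2/3})$ and $O(\sqrt n)$ respectively, while the known hardness factor is below $\log n$. We show that the correct exponent is $1/2$ for both problems. We give a randomized $\tilde O(\sqrt n)$-approximation for $s$-EDC, and prove that both problems are NP-hard to approximate within $n^{1/2-\epsilon}$ for every $\epsilon>0$. More precisely, when the fractional optimum is $\nu^*$, our algorithm finds $\tilde\Omega(\min\{\nu^*,(\nu^*)^2/n\})$ cycles in expectation. With unit capacities, this is best possible up to logarithmic factors for all $\sqrt n\le\nu^*\le n$. If every capacity is at least a fixed integer $c$, the ratio improves to $\tilde O(n^{1/(c+1)})$.

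## 1 Introduction

We are given a loopless directed graph $G(V,E)$ and a set $S\subseteq V$. An *$S$-cycle* is a directed cycle with at least one vertex in $S$. In $s$-EDC we want as many edge-disjoint $S$-cycles as possible. In $s$-VDC the cycles must be disjoint on $V-S$, and we assume that $S$ induces no cycle.

In the capacitated problems $s$-EDC$_c$ and $s$-VDC$_c$, each edge (respectively, each vertex of $V-S$) has a positive integer capacity that bounds the number of cycles through it. A cycle may then be taken more than once. We write $\nu$ for the optimum of the problem under discussion and $\nu^*$ for the optimum of its linear programming relaxation. With $S=V$, problem $s$-EDC is the ordinary edge-disjoint cycle packing problem EDC.

**Known results:** Krivelevich, Nutov and Yuster [14] gave an $O(\sqrt n)$-approximation for directed EDC and a greedy $O(n^{2/3})$-approximation for $s$-EDC. They conjectured that directed EDC has integrality gap $\Omega(\sqrt n)$.

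Salavatipour and Verstraete [18] showed that the bound $n^{2/3}$ is tight for the greedy algorithm, and obtained an $O(\sqrt n)$-approximation for $s$-VDC$_c$ by randomized rounding. For $s$-EDC such rounding gives only $O(\sqrt{|E|})$. For directed cycle packing they also proved an integrality gap of $\Omega(\log n/\log\log n)$ and quasi-NP-hardness of approximation within $\log^{1-\epsilon}n$. The two papers were merged in [13]. We know of no later improvement to the ratios or to the hardness factor for directed $S$-cycles.

**Related results:** Reed, Robertson, Seymour and Thomas [17] bounded the size of a minimum feedback vertex set of a directed graph by a function of its cycle packing number. A recent preprint of Campos et al. [2] gives a polynomial bound.

No such function exists for $S$-cycles, by an example attributed to Wollan (see [9]). One does exist if each vertex may be used twice [11]. Hardness within $n^{1/2-\epsilon}$ is known for directed disjoint paths [7], and for packing directed cycles subject to an upper bound on their length [3].

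**Our results:** We close the gap between $\log^{1-\epsilon}n$ and $n^{2/3}$ from both sides.

Theorem 1 rounds the relaxation of $s$-EDC with a loss of $\tilde O(1+n/\nu^*)$, however many edges the graph has. This gives the ratio $\tilde O(\sqrt n)$ in general, and a polylogarithmic ratio when $\nu^*\ge n$.

Theorems 2 and 3 show that a loss of about $n/\nu^*$ is unavoidable with unit capacities, first as an integrality gap and then as an NP-hardness factor. In particular, the algorithm of [18] for $s$-VDC has the optimal exponent unless P = NP.

Thus the $\sqrt n$ behaviour conjectured in [14] does occur for $S$-cycles. Our lower bounds do not apply to ordinary cycles. Indeed, Theorem 1 together with the polynomial bound of [2] implies that the conjecture is false for EDC (Corollary 2). Nothing else in this paper depends on [2].

**Remark:** When all capacities are at least $c$, we obtain the ratio $\tilde O(n^{1/(c+1)})$. We claim a matching lower bound only for $c=1$.

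Throughout, $n$ is the number of vertices of the input graph, and it may be assumed large. The symbols $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\log n$, which we do not optimize. Logarithms are to base 2 unless written $\ln$.

## 2 Approximation Algorithm

The relaxation of $s$-EDC$_c$ has a variable for each $S$-cycle $C$:

$$\begin{array}{ll}\text{maximize} & \sum_C x_C\\ \text{subject to} & \forall e\in E:\ \sum_{C\ni e}x_C\le c_e\\ & \forall C:\ x_C\ge 0.\end{array}\tag{1}$$

**Theorem 1.** *Fix an integer $c\ge1$. There is a randomized polynomial time algorithm for directed $s$-EDC$_c$ and $s$-VDC$_c$ with all capacities at least $c$ which, whenever $\nu^*>0$, returns a feasible packing of expected size*
$$\tilde\Omega\left(\frac{\nu^*}{(1+n/\nu^*)^{1/c}}\right).$$

The plan is to replace the fractional solution by new cycles that can overlap only on a set of $\tilde O(n)$ *weak* edges. We divide the other edges at random into a few colour classes, and each class serves a single integral flow. These flows embed an expander whose vertices lie in $S$, and its short cycles give the $S$-cycles we want.

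The combination of a random edge partition with the cut-matching game is due to Rao and Zhou [16], who used it for disjoint paths in highly connected undirected graphs. The weak edges come from Benczúr and Karger [1], and sampling in balanced directed graphs appears in [8]. Lemma 1 is a well-linked decomposition in the sense of [4, 5].

For a vertex set $U$, let $\bar U$ be its complement and let $\delta^+(U)$ be the set of edges leaving it. We use three published results.

**Fact 1** (Leighton and Rao [15]). Consider a graph on at most $n$ vertices with edge weights $z$ and vertex weights $\pi$ of total $k$.

(a) If the graph is undirected, one can find in polynomial time a cut $(U,\bar U)$ whose weight divided by $\min\{\pi(U),\pi(\bar U)\}$ is within a factor $O(\log n)$ of the minimum.

(b) Suppose the graph is directed and $z(\delta^+(U))\ge\alpha\,\pi(U)\pi(\bar U)/k$ for all $U$. Then one can simultaneously send $\pi(u)\pi(v)/k$ units of flow from $u$ to $v$ for all ordered pairs, with load $O(\alpha^{-1}\log n)\,z_e$ on each edge $e$.

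**Fact 2** (Karger and Stein [10]). Suppose every cut of a weighted undirected graph on at most $n$ vertices has weight at least $\lambda>0$. Then for each integer $j\ge1$, at most $n^{2j}$ cuts have weight at most $j\lambda$.

**Fact 3** (Khandekar, Rao and Vazirani [12]). Let $T$ be a set of even size $h\le n^2$. There is a randomized polynomial time strategy that names a bisection of $T$ in each of $r=\Theta(\log^2n)$ rounds, and is answered each time by an arbitrary perfect matching across that bisection. With probability at least $1/2$, the union of the matchings has at least $\frac12\min\{|U|,h-|U|\}$ edges across every cut $(U,T-U)$.

We first work with a family $\mathcal C$ of $k\le n^2$ $S$-cycles in a directed multigraph, such that each edge lies in at most $L=\lceil10\log n\rceil$ of them. Fix a *root* in $S$ on every cycle. For a given family we keep only the vertices and edges that it uses. Let $z_e$ be the number of its cycles through $e$, and let $\pi(v)$ be the number rooted at $v$. Then $1\le z_e\le L$. Since $z$ is a circulation,
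$$z(\delta^+(U))=z(\delta^+(\bar U))\quad\text{for all }U.\tag{2}$$
Call the family *$\alpha$-linked* if $z(\delta^+(U))\ge\alpha\min\{\pi(U),\pi(\bar U)\}$ for all $U$.

**Lemma 1.** *For some $\alpha=\Omega(1/\log^2n)$, one can find in polynomial time $\alpha$-linked subfamilies of $\mathcal C$ that have pairwise disjoint vertex sets and together contain at least $k/2$ cycles.*

*Proof.* Put $\phi=1/(4\log n)$. If all roots of the current family coincide, output the family. Otherwise apply Fact 1(a) to the underlying undirected graph to obtain a set $U$.

If $z(\delta^+(U))>\phi\min\{\pi(U),\pi(\bar U)\}$, then by (2) the family is $\Omega(\phi/\log n)$-linked, and we output it. If not, delete the cycles that meet both $U$ and $\bar U$. There are at most $z(\delta^+(U))$ of them. Then recurse on the cycles inside $U$ and on those inside $\bar U$, ignoring empty families.

We pay for the deletion by charging $\phi$ to each cycle rooted on the lighter side. A charged cycle is either deleted or moves to a family of at most half the size. So each cycle is charged at most $\log k\le2\log n$ times, and at most $k/2$ cycles are deleted in all. □

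Now let $\mathcal C$ be an $\alpha$-linked family of $k$ cycles on $p$ vertices. Fact 1(b) gives a flow with load at most $Mz_e$ on each edge, where $M=\Theta(\log^3n)$ is an integer.

Divide the flow originating at $u$ equally among the cycles rooted at $u$. Each cycle then owns an *out-flow* of value 1, which sends $\pi(v)/k$ from its root to each vertex $v$. (The part sent to the root itself uses the trivial path.) Dividing the flow by destination instead gives each cycle an *in-flow* of value 1. These flows are used only in the analysis.

With $r$ as in Fact 3, set
$$q=2r,\qquad \theta=\frac1{16MqL},\qquad \lambda=480\,qL\ln n .$$

For $U\subseteq K$, let $d_K(U)$ be the total weight $z$ of the edges between $U$ and $K-U$, in both directions. We partition the vertices into *clusters* as follows. Start with a single cluster. While some cluster $K$ has a nonempty proper subset $U$ with $d_K(U)<\lambda$, split it into $U$ and $K-U$.

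Edges between different final clusters are *weak*, and $W$ is the set of weak edges. There are fewer than $p$ splits, so
$$|W|\le z(W)\le\lambda p.\tag{3}$$

Give each edge outside $W$ an independent uniform colour from $\{1,\dots,q\}$, and let $E_i$ be the set of edges of colour $i$. Also select each cycle of $\mathcal C$ independently with probability $\theta$, and place a *terminal* at the root of each selected cycle. Several terminals may sit at one vertex. Let $T$ be the set of terminals, and let $T(U)$ be the number of terminals that sit in $U$.

**Lemma 2.** *With probability $1-O(n^{-4})$ the following holds. For every colour $i$ and all disjoint $A,B\subseteq T$ of equal size, there are directed paths in $E_i\cup W$ that match $A$ to $B$, use each edge of $E_i$ at most once, and use each edge of $W$ at most $3ML$ times. Such paths can be found in polynomial time.*

*Proof.* Fix a cluster $K$ and a nonempty proper subset $U$ of $K$. Put $d=d_K(U)$, and let $d^+$ be the weight of the edges from $U$ to $K-U$. We require two properties.

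(i) For each colour $i$, the edges of $E_i$ from $U$ to $K-U$ have weight at least $(d^+-d/4)/q$.

(ii) The out-flows of the selected cycles send at most $2\theta Md$ units in total along paths that use an edge between $U$ and $K-U$. The same holds for their in-flows.

The weight in (i) is a sum of independent terms in $[0,L]$ with mean $d^+/q\le d/q$. By the Chernoff bound, (i) fails for a given colour with probability at most $\exp(-d/(32qL))$. Each quantity in (ii) is a sum of independent terms in $[0,1]$ with mean at most $\theta Md=d/(16qL)$. It exceeds $2\theta Md$ with probability at most $\exp(-d/(48qL))$.

We have $j\lambda\le d<(j+1)\lambda$ for some integer $j\ge1$, so each of these $q+2\le n$ failures has probability at most $n^{-10j}$. By Fact 2, a cluster has at most $2n^{2j+2}\le2n^{4j}$ subsets with this value of $j$. Hence (i) and (ii) hold for all $K$ and $U$, except with probability at most $2n^2\sum_{j\ge1}n^{-6j}=O(n^{-4})$. Assume that they hold.

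Now let $U$ be an arbitrary vertex set. Write $z^+=z(\delta^+(U))$ and $z^+_W=z(W\cap\delta^+(U))$. By (2),
$$\sum_K d_K(U\cap K)\le2z^+ .\tag{4}$$
Summing (i) over the clusters split by $U$ and using (4), we get
$$q\,z(E_i\cap\delta^+(U))\ \ge\ (z^+-z^+_W)-z^+/2 .$$
Since every weight is at most $L$, this gives
$$\frac{z^+}{2qL}\le|E_i\cap\delta^+(U)|+z^+_W .\tag{5}$$

Suppose $\pi(U)\le k/2$. A selected cycle rooted in $U$ sends at least half of its out-flow to $\bar U$. Each path that does so uses either a weak edge of $\delta^+(U)$, or an edge between $U\cap K$ and $K-U$ for some cluster $K$. The weak edges of $\delta^+(U)$ carry at most $Mz^+_W$ units in all. So (ii) and (4) give
$$T(U)/2\le Mz^+_W+4\theta Mz^+ .$$
If instead $\pi(\bar U)\le k/2$, the in-flows give the same bound on $T(\bar U)/2$. In both cases, by (5),
$$\min\{T(U),T(\bar U)\}\le2Mz^+_W+\frac{z^+}{2qL}\le|E_i\cap\delta^+(U)|+3ML\,|W\cap\delta^+(U)|.\tag{6}$$

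Give capacity 1 to the edges of $E_i$ and capacity $3ML$ to those of $W$. Let each terminal of $A$ supply one unit and each terminal of $B$ demand one unit. The net supply of $U$ equals the net demand of $\bar U$, so it is at most $\min\{T(U),T(\bar U)\}$. By (6) and the max-flow min-cut theorem, an integral feasible flow exists. Its path decomposition gives the required paths, where terminals at the same vertex may be matched by trivial paths. □

The next lemma supplies short cycles in the expander.

**Lemma 3.** *Let $X$ be a loopless directed multigraph whose vertices have positive integer weights $w(v)\le h/4$, with total weight $h$. Suppose that the in-degree and the out-degree of each $v$ are at most $r\,w(v)$, and that at least $\frac14\min\{w(U),w(\bar U)\}$ edges leave each vertex set $U$. Put $\rho=\lceil200r\ln h\rceil$. Then for every set $F$ of at most $h/100$ edges, $X-F$ has a cycle of length at most $2\rho$.*

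*Proof.* Suppose not. We move vertices from a set $R$, initially $V(X)$, into two initially empty sets $O$ and $I$.

Pick $v\in R$. In the subgraph of $X-F$ induced by $R$, the out-ball and the in-ball of radius $\rho$ around $v$ have only $v$ in common. So one of them has weight at most $(h+h/4)/2=5h/8$.

Suppose it is the out-ball, and let $B_j$ be the out-ball of radius $j$. If more than $w(B_j)/100$ edges of this subgraph leave $B_j$, the degree bound gives $w(B_{j+1})\ge(1+\frac1{100r})w(B_j)$. This cannot happen for all $j<\rho$, because $(1+\frac1{100r})^\rho\ge h$. So some $B_j$ sends at most $w(B_j)/100$ edges of $X-F$ to $R-B_j$. Move this ball from $R$ to $O$.

In the other case, the same argument gives an in-ball $B$ of weight at most $5h/8$ that receives at most $w(B)/100$ edges of $X-F$ from $R-B$. Move it from $R$ to $I$.

Repeat until $O$ or $I$ has weight at least $h/8$. Suppose it is $O$. Then $h/8\le w(O)\le3h/4$, so at least $h/32$ edges leave $O$.

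Consider such an edge that is not in $F$. When its tail was moved, its head either stayed in $R$ or was already in $I$. In the first case the edge was counted for the ball containing its tail, and in the second for the ball containing its head. Hence at most $|F|+h/100\le h/50$ edges leave $O$, a contradiction.

If the set is $I$, count the edges entering $I$ in the same way. □

Put $g(k,p)=k\,(1+p/k)^{-1/c}$. This function increases with $k$ and decreases with $p$, and $g(k/\gamma,p)\ge g(k,p)/\gamma^2$ for $\gamma\ge1$.

**Lemma 4.** *Given an $\alpha$-linked family as above, with $k$ cycles on $p$ vertices, one can find in randomized polynomial time a family of $S$-cycles in its union that uses each edge at most $c$ times and has expected size $\tilde\Omega(g(k,p))$.*

*Proof.* If $\theta k\le\log^2n$, then $k=\tilde O(1)$ and one cycle suffices.

Next suppose $\pi(s)\ge k/20$ for some vertex $s$. The cycles rooted at $s$, with weight $1/L$ each, form a flow of value $\pi(s)/L$ from $s$ back to $s$ that respects unit capacities. An integral maximum flow then gives at least $k/(20L)$ edge-disjoint cycles through $s$.

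In the remaining case, choose the colours and terminals as above, and discard one terminal if their number is odd. Let $h\le k$ be the number left. By the Chernoff bound, with probability $1-o(1)$ we have $h\ge0.4\,\theta k$ and every vertex holds at most $0.1\,\theta k\le h/4$ terminals.

Run the strategy of Fact 3 on the terminals. Given the bisection $(A,B)$ in round $j$, use Lemma 2 to match $A$ to $B$ with colour $2j-1$, and $B$ to $A$ with colour $2j$. Answer with the first of these two matchings. If a required flow does not exist, return the empty family. With probability at least $1/3$, the bounds on the terminals and the conclusions of Lemma 2 and Fact 3 all hold. We condition on this event.

Form a directed graph on the terminals with one edge for each path found. All its in-degrees and out-degrees equal $r$, so each cut is crossed equally often in the two directions. By Fact 3, at least $\frac14\min\{|U|,h-|U|\}$ edges leave each set $U$ of terminals.

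Identify the terminals that sit at the same vertex, weight each vertex by its number of terminals, and delete loops. The resulting graph $X$ satisfies the hypotheses of Lemma 3. Among the paths that represent its edges, each coloured edge is used at most once, and each weak edge at most $\kappa=3MLq$ times.

By (3), these paths contain at most $\kappa\lambda p$ weak edges in total, counted with multiplicity. Let $F$ consist of the edges of $X$ whose paths have more than $200\kappa\lambda p/h$ weak edges. Then $|F|\le h/200$. While $X-F$ has a cycle of length at most $2\rho$, record it and add its edges to $F$. By Lemma 3, we record at least $h/(400\rho)$ cycles.

Each recorded cycle has at least two vertices, all in $S$. Its paths therefore form a closed walk of positive length through a vertex of $S$. We extract one $S$-cycle from each such walk. Each of these $S$-cycles has at most
$$\ell=400\rho\kappa\lambda p/h=\tilde O(p/k)$$
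weak edges. A weak edge lies on at most $\kappa$ of them, and any other edge lies on at most one.

Keep each of these cycles independently with probability $\sigma=\kappa^{-1}(2\ell+2)^{-1/c}$. Then drop every kept cycle that has an edge lying on at least $c$ other kept cycles. Given that a cycle is kept, it is dropped with probability at most $\ell(\kappa\sigma)^c<1/2$. The remaining cycles use each edge at most $c$ times, and their expected number is at least $\sigma h/(800\rho)=\tilde\Omega(g(k,p))$. □

**Proof of Theorem 1:** To reduce $s$-VDC$_c$ to $s$-EDC$_c$, *split* each vertex $v$ into an edge $v^-v^+$, where $v^-$ takes the incoming edges and $v^+$ the outgoing ones. The prescribed set becomes $\{s^-:s\in S\}$. For $v\notin S$, the new edge has capacity $c_v$. All other edges get capacity $\sum_{v\notin S}c_v$, which is no restriction because every cycle meets $V-S$. So it is enough to treat $s$-EDC$_c$.

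Solve (1) with the capacities $\lfloor c_e/c\rfloor\ge c_e/(2c)$. The optimum $\varphi$ is at least $\nu^*/(2c)$. Separation for the dual is a shortest $S$-cycle computation, so the ellipsoid method gives a basic optimal solution $x$ in polynomial time. After merging parallel edges and adding their capacities, we may assume that $x$ has at most $n^2$ nonzero entries.

If $\varphi<48$, return any $S$-cycle. If $\sum_C\lfloor x_C\rfloor\ge\varphi/2$, return $\lfloor x_C\rfloor$ copies of each $C$.

Otherwise the fractional parts $y_C=x_C-\lfloor x_C\rfloor$ have sum at least $\varphi/2\ge24$. Replace each edge $e$ by $\lceil\sum_{C\ni e}y_C\rceil$ parallel copies. This number is at most $n^2$ and at most the reduced capacity of $e$. So any family that uses each copy at most $c$ times is feasible for the original instance.

Choose each $C$ independently with probability $y_C$, and route it through a uniformly random copy of each of its edges. Each of the at most $n^4$ copies has expected load at most 1. By the Chernoff bound, with probability at least $1/2$ we obtain $k\ge\varphi/4$ cycles, and each copy lies in at most $L$ of them. If this fails, return the empty family.

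Apply Lemma 1, and then apply Lemma 4 to each subfamily. Suppose the $j$th subfamily has $k_j$ cycles and $p_j$ vertices. The subfamilies are vertex-disjoint, so the union of the resulting packings is feasible and $\sum_jp_j\le n$. By Hölder's inequality,
$$\sum_j g(k_j,p_j)=\sum_j\frac{k_j^{1+1/c}}{(k_j+p_j)^{1/c}}\ \ge\ \frac{\big(\sum_jk_j\big)^{1+1/c}}{\big(\sum_j(k_j+p_j)\big)^{1/c}}\ \ge\ g(k/2,n).$$
Since $k\ge\nu^*/(8c)$, the expected size of the packing is $\tilde\Omega(g(\nu^*,n))$. □

**Corollary 1.** *Directed $s$-EDC$_c$ has a randomized $\tilde O(\sqrt n)$-approximation and integrality gap $\tilde O(\sqrt n)$. If all capacities are at least a fixed integer $c$, both bounds become $\tilde O(n^{1/(c+1)})$. On instances with $\nu^*\ge n$, both are polylogarithmic.*

*Proof.* If $0<\nu^*\le n^{1/(c+1)}$, return one $S$-cycle. If $\nu^*$ is larger, then $(1+n/\nu^*)^{1/c}\le2n^{1/(c+1)}$ and we apply Theorem 1. When $\nu^*\ge n$, this factor is at most 2. □

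**Corollary 2.** *Assume that, for some constant $d\ge1$, every directed graph with at most $\nu$ vertex-disjoint cycles has a feedback vertex set of size $O(\nu^d)$. Then directed EDC has integrality gap $\tilde O(n^{1/2-1/(4d-2)})$.*

The assumption is Corollary 14.5 of the preprint [2], with $d=20\,031\,569$.

*Proof.* The line digraph of $G$ has at most $\nu$ vertex-disjoint cycles. A feedback vertex set in it is a set of edges meeting all cycles of $G$, and so has size at least $\nu^*$. Hence $\nu^*=O(\nu^d)$, which gives $\nu^*/\nu=O((\nu^*)^{1-1/d})$.

Use this bound when $\nu^*\le n^{d/(2d-1)}$, and Theorem 1 with $S=V$ and $c=1$ otherwise. In both cases the gap is $\tilde O(n^{(d-1)/(2d-1)})$. □

## 3 Integrality Gap and Hardness of Directed $s$-EDC and $s$-VDC

In this section all capacities are 1. Both lower bounds rest on one observation: among disjoint cycles that wind around a cylinder, only one can touch a given boundary. This is the kind of obstruction behind the example mentioned in the introduction (see [9]), and we do not claim it as new.

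To obtain hardness, we replace each crossing by an instance of the two disjoint paths problem, as Guruswami et al. [7] did for paths. Salavatipour and Verstraete [18] observed that closing such a grid with feedback edges creates many unintended cycles. Placing $S$ on the boundary makes those cycles harmless.

Let $D$ be a directed graph with $|D|$ vertices, among them four distinct vertices $a,b,a',b'$. Call $D$ a *Yes-instance* if it has vertex-disjoint paths from $a$ to $a'$ and from $b$ to $b'$, and a *No-instance* otherwise.

**Fact 4** (Fortune, Hopcroft and Wyllie [6]). It is NP-complete to decide whether $D$ is a Yes-instance.

For an integer $m\ge2$ we build a graph $G(D,m)$ with $m$ *tracks*, numbered $1,\dots,m$. It consists of a cyclic sequence of *elements*, grouped into $m$ stages. Stage $i$ has the following elements, in order.

1. A vertex $s_i$, which is its own input and output on track 1.
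2. For $j=1,\dots,m-1$, a copy of $D$, called a *gate*. It has input $a$ and output $b'$ on track $j$, and input $b$ and output $a'$ on track $j+1$.

On each track, join the output of every element to the input of the cyclically next element on that track, by a *track edge*. The *gap* between two consecutive elements is spanned by exactly $m$ track edges, one on each track. Put $S=\{s_1,\dots,s_m\}$. The graph has at most $m^2|D|$ vertices.

Each $s_i$ has a unique out-neighbour, and it lies outside $S$. So cycles that are disjoint outside $S$ are vertex-disjoint, and $\nu\le\nu^*\le m$.

**Lemma 5.** *For $s$-VDC on $G(D,m)$, we have $\nu=m$ if $D$ is a Yes-instance, and $\nu\le1$ if $D$ is a No-instance.*

*Proof.* Suppose $D$ is a Yes-instance, and use the two disjoint paths in every gate. Each gate then exchanges its two tracks. In stage $i$, the route that enters on track 1 visits $s_i$ and leaves on track $m$. A route that enters on track $j>1$ leaves on track $j-1$. After $m$ stages every route is back on its initial track, and the route that started on track $i$ has visited $s_i$. This gives $m$ vertex-disjoint $S$-cycles.

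Now suppose $D$ is a No-instance, and let $\mathcal F$ be a nonempty family of vertex-disjoint $S$-cycles. At each gap, list the edges of $\mathcal F$ that span it, in increasing order of track. Following the cycles forward past one element gives a bijection from the list before the element to the list after it. An edge whose track avoids the element is mapped to itself.

We claim that this bijection preserves the order. This is clear at a vertex $s_i$. It is also clear at a gate with at most one used input, since the two tracks of the gate are adjacent. If both inputs are used, then $\mathcal F$ contains two vertex-disjoint paths from $\{a,b\}$ to $\{a',b'\}$ inside the gate. As $D$ is a No-instance, they run from $a$ to $b'$ and from $b$ to $a'$, so each stays on its track. This proves the claim.

It follows that the first edges of all the lists lie on a single cycle $C$ of $\mathcal F$. Every cycle of $\mathcal F$ contains some $s_i$, and hence an edge of track 1. That edge is first in its list, so the cycle is $C$. □

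For $s$-EDC, split every vertex of $G(D,m)$ as in the proof of Theorem 1, and give every edge capacity 1. Cycles of the two graphs correspond to each other. Two cycles of the split graph share an edge exactly when the original cycles share a vertex. So Lemma 5 and the bound $\nu^*\le m$ also hold for $s$-EDC, on a graph with at most $2m^2|D|$ vertices.

**Theorem 2.** *For all integers $m\ge2$ and $t\ge1$, directed $s$-VDC and $s$-EDC have planar instances with*
$$n\le10tm^2,\qquad \nu=t,\qquad tm/2\le\nu^*\le tm .$$
*These instances satisfy $\nu\le40(\nu^*)^2/n$. For $t=1$ their integrality gap is $\Omega(\sqrt n)$.*

*Proof.* Let $D$ have one further vertex $u$ and the four edges $au$, $bu$, $ua'$ and $ub'$. This is a No-instance, so $\nu\le1$ in $G(D,m)$.

Using the paths $aua'$ and $bub'$ in every gate gives $m$ $S$-cycles, as in the proof of Lemma 5. Every vertex lies on at most two of them. With weight $1/2$ on each, we get $\nu^*\ge m/2$.

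Drawing the tracks as concentric circles shows that the graph is planar. The incoming edges at each vertex are consecutive in this drawing, so splitting preserves planarity. Finally, take $t$ disjoint copies. □

Given $n$ and a value $k$ with $\sqrt n\le k\le n$, take $m=\Theta(n/k)$ and $t=\Theta(k^2/n)$. The instance has $\Theta(n)$ vertices, $\nu^*=\Theta(k)$ and $\nu=\Theta(k^2/n)$. So for $c=1$, Theorem 1 is tight up to logarithmic factors throughout this range.

**Theorem 3.** *The following statements hold for both directed $s$-VDC and directed $s$-EDC.*

*(a) For every fixed $m\ge2$, it is NP-hard to distinguish $\nu\le1$ from $\nu=m$ on instances with $|S|=m$.*

*(b) For all fixed rationals $\frac12\le\beta<1$ and $0<\epsilon<1-\beta$, it is NP-hard to distinguish $\nu\le n^{2\beta-1}$ from $\nu\ge n^{\beta-\epsilon}$.*

*In particular, for every $\epsilon>0$, neither problem has a polynomial time $n^{1/2-\epsilon}$-approximation unless P = NP.*

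*Proof.* Part (a) follows from Fact 4 and Lemma 5.

For (b), given $D$, put
$$n=\left\lceil(16|D|)^{1/(2\epsilon)}\right\rceil,\qquad t=\lfloor n^{2\beta-1}\rfloor,\qquad m=\left\lfloor\sqrt{\frac{n}{2t|D|}}\right\rfloor .$$
Since $|D|\le n^{2\epsilon}/16$, the quantity under the square root is at least $8n^{2-2\beta-2\epsilon}\ge8$. Hence $m\ge2$.

Take $t$ disjoint copies of $G(D,m)$, split in the case of $s$-EDC. They have at most $2tm^2|D|\le n$ vertices, and we add isolated vertices to reach exactly $n$. The construction takes time polynomial in $|D|$.

If $D$ is a No-instance, Lemma 5 gives $\nu\le t\le n^{2\beta-1}$. If $D$ is a Yes-instance, then, using $t\ge n^{2\beta-1}/2$,
$$\nu=tm\ \ge\ \frac12\sqrt{\frac{nt}{2|D|}}\ \ge\ \frac{n^\beta}{4\sqrt{|D|}}\ \ge\ n^{\beta-\epsilon}.$$
The last assertion of the theorem is the case $\beta=1/2$. □

Part (a) is exact. Some vertex of $S$ lies on at least $\nu/|S|$ cycles of an optimal packing, and a largest packing through one given vertex is a maximum flow. So ratio $|S|$ is achievable in polynomial time, and for fixed $|S|$ no smaller ratio is achievable unless P = NP.
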